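# SHARP MOMENT CONDITIONS FOR STRONG CONSISTENCY OF THE WEIGHTED LEAST SQUARES ESTIMATOR IN A HETEROSCEDASTIC PARTLY LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

We study the slope estimator in the fixed design model $y_i=x_i\beta+g(t_i)+\sigma_ie_i$, $\sigma_i^2=f(u_i)$, that weights the observations by a nonparametric estimate of $1/f$. Liang and Jing proved its strong consistency for negatively associated errors with a finite fourth moment. We find the exact moment condition for strong consistency to hold for every design satisfying their assumptions. It is $E[|e_1|^{8/3}/\log^{2/3}(2+|e_1|)]<\infty$ when $f$ is estimated with nonnegative weights, and $E[e_1^4/\log^2(2+|e_1|)]<\infty$ when signed weights are allowed. For nonnegative weights and two further design conditions, neither of which can be omitted, a finite variance suffices. In that setting a moment of order $p\in(2,4)$ is the exact condition for the rate $o(n^{1/p-1/2})$. The errors are identically distributed and widely orthant dependent, with dominating coefficients of polynomial growth (bounded in the finite variance result).

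**Key words:** Partial Linear Model, Estimated Weights, Strong Consistency, Necessary and Sufficient Condition, Widely Orthant Dependent Sample.

**AMS subject classifications:** 62G05, 62G20, 60F15.

## 1. Introduction

Suppose that the observations follow the model
$$y_i=x_i\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=f(u_i),\qquad 1\le i\le n. \tag{1.1}$$
The points $(x_i,t_i,u_i)$ are nonrandom, $f$ and $g$ are unknown functions on a compact interval $I$, and the slope $\beta$ is to be estimated. Throughout, the errors $e_i$ are identically distributed with $Ee_1=0$ and $Ee_1^2=1$.

The homoscedastic model goes back to Engle et al. [6], and the partial residual estimator used below to Speckman [14]. Weighting by a nonparametric variance estimate was studied for linear models by Carroll [2] and Robinson [11]. In model (1.1), the resulting weighted least squares estimator (WLSE) was proved strongly consistent by Chen, Ren and Hu [3] for independent errors, and by Liang and Jing [10] for negatively associated (NA) errors. Both theorems assume $Ee_1^4<\infty$.

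Later work includes Baek and Liang [1] on NA samples, Zhou, Liu and Hu [20] on moment consistency, Wang, Deng and Hu [18] on widely orthant dependent errors, and Hu et al. [7] on wavelet weights. Wang, Wang and Shen [19] estimate $f$ and $g$ under strong mixing in the model without a linear part. To our knowledge, this literature contains no strong consistency theorem below the fourth moment for the WLSE with estimated weights, and no necessary moment condition.

The fourth moment enters [10] because the proof first shows that $f$ is estimated uniformly well. That step needs almost four moments, but the slope estimator does not. Our purpose is to determine what it does need. The main point is that, up to a small relative error, the variance estimate is determined by the few large residuals. The random weights can therefore be replaced by a member of a small deterministic family, even when they are far from $1/f$.

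Section 2 defines the estimators and lists the assumptions. Section 3 states the results, and Section 4 proves them.

## 2. Least Squares and Weighted Least Squares Estimators

Let $W_{nj}(\cdot)$ and $\hat W_{nj}(\cdot)$ be nonrandom weight functions, and write $W_{ij}=W_{nj}(t_i)$ and $V_{ij}=\hat W_{nj}(u_i)$. Unless otherwise indicated, indices run from $1$ to $n$. Put
$$\tilde x_i=x_i-\sum_jW_{ij}x_j,\qquad \tilde y_i=y_i-\sum_jW_{ij}y_j,\qquad S_n^2=\sum_i\tilde x_i^2 .$$
The least squares estimator of $\beta$ and the estimator of $f$ are
$$\hat\beta_n=S_n^{-2}\sum_i\tilde x_i\tilde y_i,\qquad \hat f_n(u)=\sum_j\hat W_{nj}(u)(\tilde y_j-\tilde x_j\hat\beta_n)^2 .$$
With $a_{ni}=1/\hat f_n(u_i)$ and $U_n^2=\sum_ia_{ni}\tilde x_i^2$, the WLSE and the associated estimator of $g$ are
$$\bar\beta_n=U_n^{-2}\sum_ia_{ni}\tilde x_i\tilde y_i,\qquad \bar g_n(t)=\sum_jW_{nj}(t)(y_j-x_j\bar\beta_n).$$
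The assertion $\bar\beta_n\to\beta$ includes the assertion that $\bar\beta_n$ is defined for all large $n$.

We call an array $(A_{ij})$ *localized at* $(s_i)$ if, for every $\delta>0$,
$$\max_i\sum_j|A_{ij}|=O(1),\qquad \max_i\Big|\sum_jA_{ij}-1\Big|\to0,\qquad \max_i\sum_j|A_{ij}|\,\mathbf 1(|s_i-s_j|>\delta)\to0 .$$
The following assumptions will be used. The sequence $v_n$ is specified in each theorem.

- **(A1)** $0<C_1\le S_n^2/n\le C_2$ for all large $n$.
- **(A2)** $f$ and $g$ are continuous on $I$, and $0<m_0\le f(u_i)\le m_1$ for all $i$.
- **(A3)** $(W_{ij})$ is localized at $(t_i)$, and $\max_{i,j}|W_{ij}|=O(n^{-1/2})$.
- **(A4)** $(V_{ij})$ is localized at $(u_i)$, and $\max_{i,j}|V_{ij}|=O(v_n)$.
- **(A5)** $g$ is Lipschitz and, for some $a>0$,
$$\max_i\Big|\sum_jW_{ij}-1\Big|+\max_i\sum_j|W_{ij}|\,\mathbf 1(|t_i-t_j|>an^{-1/4})=O(n^{-1/4}).$$
- **(A6)** (i) $\liminf_n n^{-1}\sum_i|\tilde x_i|>0$; (ii) $\max_j\sum_i|V_{ij}|=O(1)$.

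For signed $V_{ij}$ we also use the bound
$$\max_{i,j}|W_{ij}|=O\big(n^{-1/2}(\log n)^{-1}\big). \tag{2.1}$$
By a *design* we mean a choice of the points, of $f$ and $g$, and of the weight functions.

**Remark 2.1:** Under (A1), condition (A6)(i) holds whenever $n^{-1}\sum_i|\tilde x_i|^{2+\delta}$ is bounded for some $\delta>0$, by Hölder's inequality. Condition (A6)(ii) holds, for any points and any bandwidth $h$, for Nadaraya–Watson weights whose kernel satisfies $c\mathbf 1_{[-a,a]}\le K\le C\mathbf 1_{[-b,b]}$ with $a,c>0$. Indeed, the rows whose $u_i$ lie in one interval of length $ah$ contribute at most $C/c$ to the $j$th column sum, and $\lceil 2b/a\rceil$ such intervals cover $[u_j-bh,u_j+bh]$. This is a standard covering argument in the spirit of Stone [15].

## 3. Main Results

In the present notation, the theorem of Liang and Jing is the following.

**Theorem 3.1:** ([10, Theorem 3.4]) *Let the errors be NA with $Ee_1^4<\infty$. Assume (A1)–(A5) and (2.1), with $v_n=n^{-1/2}(\log n)^{-1}$. Then $\hat\beta_n-\beta=O(n^{-1/4})$ a.s., and*
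$$\max_i|\hat f_n(u_i)-f(u_i)|\to0\quad\text{a.s.}, \tag{3.1}$$
$$\bar\beta_n\to\beta\quad\text{a.s.} \tag{3.2}$$

We work with a weaker notion of dependence, due to Wang, Wang and Gao [17].

**Definition:** The sequence $\{e_i\}$ is *widely orthant dependent* (WOD) with dominating coefficients $\kappa_n$ if, for all $n$ and all real $s_1,\dots,s_n$,
$$P\Big(\bigcap_i\{e_i>s_i\}\Big)\le\kappa_n\prod_iP(e_i>s_i),\qquad P\Big(\bigcap_i\{e_i\le s_i\}\Big)\le\kappa_n\prod_iP(e_i\le s_i).$$

NA sequences satisfy these inequalities with $\kappa_n=1$ (see [8]). The case of bounded $\kappa_n$ is called *extended negative dependence*. **From now on the errors are WOD, with $\kappa_n$ bounded by a power of $n$.**

In the next two theorems,
$$v_n=n^{-\gamma}(\log n)^{-\lambda},\qquad \tfrac12\le\gamma<1,\quad\lambda\ge0. \tag{3.3}$$

**Theorem 3.2:** *Let $v_n$ be given by (3.3), and consider the condition*
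$$E\,\frac{|e_1|^{4/(1+\gamma)}}{\log^{\lambda/(1+\gamma)}(2+|e_1|)}<\infty. \tag{3.4}$$

- (i) *If (A1)–(A5) and (3.4) hold and all $V_{ij}\ge0$, then $\bar\beta_n\to\beta$ a.s.*
- (ii) *There is a design satisfying (A1)–(A5) and (2.1), with all $V_{ij}\ge0$, such that $\limsup_n|\bar\beta_n-\beta|=\infty$ a.s. for every i.i.d. error sequence that violates (3.4). The design can be chosen to satisfy either one of (A6)(i) and (A6)(ii).*

**Theorem 3.3:** *Let $v_n$ be given by (3.3) with $n^{1/2}v_n\to0$, and consider the condition*
$$E\,\frac{|e_1|^{2/\gamma}}{\log^{\lambda/\gamma}(2+|e_1|)}<\infty. \tag{3.5}$$

- (i) *If (A1)–(A5), (2.1) and (3.5) hold, then (3.1) and (3.2) hold, whatever the signs of the $V_{ij}$.*
- (ii) *There is a design satisfying (A1)–(A5) and (2.1) such that both (3.1) and (3.2) fail for every i.i.d. error sequence that violates (3.5). For the failure of (3.1) alone, the $V_{ij}$ can be chosen nonnegative.*

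**Theorem 3.4:** *Consider designs satisfying (A1)–(A4) and (A6), with all $V_{ij}\ge0$.*

- (i) *If $v_n\log n\to0$ and $\kappa_n$ is bounded, then, with no moment assumption beyond $Ee_1^2=1$,*
$$\frac1n\sum_i|\hat f_n(u_i)-f(u_i)|\to0\quad\text{and}\quad\bar\beta_n\to\beta\quad\text{a.s.}$$
- (ii) *Let $2<p<4$ and $v_n=n^{-1/2}$. If (A5) holds and $E|e_1|^p<\infty$, then $\bar\beta_n-\beta=o(n^{1/p-1/2})$ a.s.*
- (iii) *Let $2<p<4$ and $v_n=n^{-1/2}(\log n)^{-1}$. There is such a design, satisfying also (A5) and (2.1), for which $\limsup_nn^{1/2-1/p}|\bar\beta_n-\beta|=\infty$ a.s. whenever the errors are i.i.d. with $E|e_1|^p=\infty$.*

**Corollary 3.1:** *Assume the hypotheses of part (i) of Theorem 3.2, 3.3 or 3.4, and let $\max_i|\sum_jW_{ij}x_j|=O(1)$. Then $\max_i|\bar g_n(t_i)-g(t_i)|\to0$ a.s.*

**Remark 3.1:** Theorem 3.1 corresponds to $\gamma=1/2$ and $\lambda=1$. Under its design and dependence assumptions, the condition $Ee_1^4<\infty$ for (3.2) is replaced as follows.

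| Class of designs | Moment condition |
|---|---|
| all | $E[e_1^4/\log^2(2+\lvert e_1\rvert)]<\infty$ (necessary and sufficient) |
| $V_{ij}\ge0$ | $E[\lvert e_1\rvert^{8/3}/\log^{2/3}(2+\lvert e_1\rvert)]<\infty$ (necessary and sufficient) |
| $V_{ij}\ge0$ and (A6) | none beyond $Ee_1^2=1$ |

Necessity refers to validity over the whole class; a particular design may need less. In the second row the logarithms may be removed from both weight bounds, and the exact condition is then $E|e_1|^{8/3}<\infty$. In the third row (A5) and (2.1) are not needed, and the bound $O(n^{-1/2}/\log n)$ on the $V_{ij}$ is relaxed to $o(1/\log n)$.

**Remark 3.2:** Let $n^{1/2}v_n\to0$. For i.i.d. errors satisfying (3.4) but not (3.5), there are nonnegative weights for which $\bar\beta_n$ is strongly consistent although (3.1) is false. Hence no argument that passes through (3.1) can give Theorem 3.2. For a related observation about misspecified parametric variance models, see Romano and Wolf [12].

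## 4. Proofs of the Main Results

Below, $C$ and $c$ denote positive constants that may change from line to line. We write $a\wedge b=\min(a,b)$ and $a^\pm=\max(\pm a,0)$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. "Eventually" means almost surely for all large $n$.

Put $z_i=\tilde x_i$, $\epsilon_i=\sigma_ie_i$, $\hat f_i=\hat f_n(u_i)$, $a_i=a_{ni}$, $\Delta=\hat\beta_n-\beta$, and
$$h_i=g(t_i)-\sum_jW_{ij}g(t_j)-\sum_jW_{ij}\epsilon_j,\qquad r_i=\epsilon_i+h_i-\Delta z_i .$$
Since $\tilde y_i=z_i\beta+\epsilon_i+h_i$, we have
$$\Delta=S_n^{-2}\sum_iz_i(\epsilon_i+h_i),\qquad \hat f_i=\sum_jV_{ij}r_j^2,\qquad U_n^2(\bar\beta_n-\beta)=\sum_ia_iz_i(\epsilon_i+h_i). \tag{4.1}$$
As $e_1$ is centered and nondegenerate, there are $d_0,\pi_0>0$ with
$$P(e_1\ge d_0)\ge\pi_0,\qquad P(e_1\le-d_0)\ge\pi_0. \tag{4.2}$$

Part (1) of the first lemma is Bernstein's inequality; compare Shen [13]. Part (2) is a form of the device, used by Chow [5] and Stout [16], that only boundedly many terms of a weighted sum can be moderately large.

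**Lemma 4.1:** *Consider variables $Y_j=\psi_j(e_j)$, $1\le j\le n$, where each $\psi_j$ is a nonrandom monotone function.*

1. *If $|Y_j|\le B$ and $\sum_j\operatorname{Var}Y_j\le s^2$, then for $\ell>0$,*
$$P\Big(\Big|\sum_j(Y_j-EY_j)\Big|>3(s\sqrt\ell+B\ell)\Big)\le4\kappa_n\exp(-\ell).$$
2. *For each $n$, let $\mathcal Y_n$ be a family of such vectors $(Y_j)$ with nonnegative entries, whose cardinality is bounded by a power of $n$. Suppose that $\max_{\mathcal Y_n}\sum_jEY_j=O(n^{-\theta})$ for some $\theta>0$, and that $\max_{\mathcal Y_n}\max_jY_j\to0$ a.s. Then $\max_{\mathcal Y_n}\sum_jY_j\to0$ a.s.*

**Proof:** Integrating the WOD inequalities gives
$$E\prod_j\phi_j(e_j)\le\kappa_n\prod_jE\phi_j(e_j) \tag{4.3}$$
for nonnegative functions $\phi_j$ that are all nondecreasing or all nonincreasing. Divide the indices into two groups according to the direction of $\psi_j$.

By (4.3), the moment generating function of the sum over one group is at most $\kappa_n$ times that of the corresponding independent sum. So each of its two deviations beyond $s\sqrt{2\ell}+2B\ell/3$ has probability at most $\kappa_n\exp(-\ell)$. This proves (1).

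For (2), treat one group at a time. Fix $\delta>0$ and let $Z=\sum_j(Y_j/\delta)\wedge1$. Since $n^{\theta x}\le1+n^\theta x$ for $0\le x\le 1$, (4.3) gives $En^{\theta Z}\le\kappa_n\exp(C/\delta)$. Thus
$$P(Z>K)\le\kappa_n\exp(C/\delta)\,n^{-\theta K}.$$
For a large $K$ that does not depend on $\delta$, the Borel–Cantelli lemma shows that eventually $Z\le K$ throughout $\mathcal Y_n$. Eventually also all $Y_j\le\delta$, and then $\sum_jY_j\le K\delta$. Let $\delta\downarrow0$ along a sequence. ∎

When Lemma 4.1 is applied to nondecreasing functions of $|e_j|$ that vanish at zero, we apply it separately to $e_j^+$ and $e_j^-$.

In the remaining lemmas we use the notation
$$M_n=n^{1/p}(\log n)^\nu,\qquad d_n=M_n/\sqrt n,$$
where either $2<p\le4$ and $\nu\ge0$, or $p=2$ and $\nu=0$. We assume that
$$E\big[|e_1|^p\log^{-\nu p}(2+|e_1|)\big]<\infty. \tag{4.4}$$
For each fixed $K>0$, (4.4) is equivalent to $\sum_nP(|e_1|>KM_n)<\infty$. It implies that $E|e_1|^q<\infty$ for $0<q<p$ and, by the Borel–Cantelli lemma, that
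$$\max_j|e_j|=o(M_n)\quad\text{a.s.} \tag{4.5}$$

**Lemma 4.2:** *Assume (4.4).*

1. *For $0<q<p$, $\sum_j|e_j|^q=O(n)$ a.s.*
2. *Let $\mathcal B_n$ be a nonrandom set of at most $n$ vectors $b\in\mathbb R^n$. Suppose that, uniformly over $\mathcal B_n$, $\|b\|_\infty=O(1)$, $\|b\|^2=O(n^{1/2})$ and $\|b\|^2\log n=o(M_n^2)$. Then $\max_{b\in\mathcal B_n}|\sum_jb_je_j|=o(M_n)$ a.s.*

**Proof:** (1) Apply Lemma 4.1(1) to $(|e_j|\wedge M_n)^q$ with $B=M_n^q$, $s^2=CnB$ and $\ell=\log^2n$. The deviation from the mean is $o(n)$ a.s., and (4.5) removes the truncation.

(2) Let $e_j'$ be $e_j$ clipped to $[-L,L]$, where $L=M_n/\log^2n$. Lemma 4.1(1), with $\ell$ a large multiple of $\log n$, gives
$$\max_b\Big|\sum_jb_j(e_j'-Ee_j')\Big|=o(M_n)\quad\text{a.s.}$$
Put $Y_j=|b_j|(|e_j|-L)^+/M_n$ and $q=7p/8$. Since $\sum_j|b_j|=O(n^{3/4})$,
$$\sum_jEY_j\le Cn^{3/4}L^{1-q}/M_n=n^{-1/8+o(1)}.$$
By (4.5) and Lemma 4.1(2), $\max_b\sum_jY_j\to0$ a.s. Finally, $Ee_j=0$ gives $|b_j||e_j-e_j'+Ee_j'|\le M_n(Y_j+EY_j)$. ∎

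**Lemma 4.3:** *Assume (A1)–(A3) and (4.4). If $p>2$, assume also (A5). If $p=4$, assume further that $\nu>0$ and that (2.1) holds. Then, almost surely,*
$$\|h\|_\infty=o(d_n),\qquad \Delta=o(d_n),\qquad \sum_iz_i\epsilon_i/\sigma_i^2=o(nd_n). \tag{4.6}$$

**Proof:** The quantity $\max_i|g(t_i)-\sum_jW_{ij}g(t_j)|$ is $o(1)$ by localization and uniform continuity, and it is $O(n^{-1/4})$ under (A5). In every case it is $o(d_n)$.

The vectors $b=(\sqrt n\,W_{ij}\sigma_j)_j$ have bounded entries and satisfy $\|b\|^2\le Cn\max_{i,j}|W_{ij}|$. Lemma 4.2(2) applies to them and gives the first assertion. It also applies to $(z_j\sigma_j/\sqrt n)_j$ and $(z_j\sigma_j^{-1}/\sqrt n)_j$, whose Euclidean norms are bounded. Together with (4.1), this gives the other two assertions. ∎

Let $\Gamma_n=\{k/n:k\in\mathbb Z,\ |k|\le n\}$, and let $\Delta^*$ be a point of $\Gamma_n$ nearest to $\Delta$. For $b\in\Gamma_n$ and a nonrandom level $L=L_n\ge1$, define
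$$F_i=\sum_jV_{ij}(\epsilon_j-\Delta^*z_j)^2,\qquad X_i(b)=\sum_jV_{ij}\big[(\epsilon_j-bz_j)^2\wedge L^2\big],\qquad\mu_i(b)=EX_i(b).$$

**Lemma 4.4:** *Assume the hypotheses of Lemma 4.3 and (A4), with all $V_{ij}\ge0$ and $v_n\log n\to0$. Let $2\le q\le4$ and $E|e_1|^q<\infty$. There is a constant $c_0>0$ such that all $\mu_i(b)\ge c_0$ for large $n$, and almost surely*
$$\max_{i,b}\Big|\frac{X_i(b)}{\mu_i(b)}-1\Big|=O\Big(\sqrt{v_nL^{4-q}\log n}+v_nL^2\log n\Big), \tag{4.7}$$
$$\max_i\big|\hat f_i^{1/2}-F_i^{1/2}\big|=o(d_n). \tag{4.8}$$
*Moreover, $\min_i\hat f_i\ge c_0/4$ eventually.*

**Proof:** By (4.2), for every real $w$ the event $|\epsilon_j-w|\ge|w|+\sigma_jd_0$ has probability at least $\pi_0$. Hence, for large $n$,
$$\mu_i(b)\ge c_0\Big(1+\sum_jV_{ij}\big[(bz_j)^2\wedge L^2\big]\Big), \tag{4.9}$$
with $c_0$ independent of $L$.

Write $(\epsilon_j-w)^2\wedge L^2=A_+^2+A_-^2$, where $A_\pm=(\epsilon_j-w)^\pm\wedge L$ is a monotone function of $e_j$. The variable $A_\pm^2$ differs from its value at $e_j=0$ by at most $(|\epsilon_j|\wedge L)^2+2(|w|\wedge L)|\epsilon_j|$. Therefore
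$$\operatorname{Var}A_\pm^2\le C(L^{4-q}+w^2\wedge L^2).$$
By (4.9), Lemma 4.1(1) applies to each of the two resulting parts of $X_i(b)/\mu_i(b)$, with $s^2=Cv_nL^{4-q}$ and $B=Cv_nL^2$. There are $O(n^2)$ pairs $(i,b)$, so taking $\ell$ to be a large multiple of $\log n$ proves (4.7).

Eventually $|\Delta-\Delta^*|\le1/n$, and so
$$|r_j-(\epsilon_j-\Delta^*z_j)|\le\|h\|_\infty+Cn^{-1/2}=o(d_n).$$
Minkowski's inequality gives (4.8). Finally, (4.7) with $L=1$ shows that eventually $F_i\ge X_i(\Delta^*)\ge c_0/2$ for all $i$. The last assertion now follows from (4.8). ∎

The next lemma is the main step. It does not require $\hat f_n$ to converge.

**Lemma 4.5:** *Assume (A1)–(A5) with all $V_{ij}\ge0$ and $v_n=O(n^{-1/2})$, and (4.4) with $2<p<4$. Suppose that $U_n^2\ge n^\rho$ eventually, for some $\rho\in(p/4,1)$. Then*
$$U_n(\bar\beta_n-\beta)=o(M_n)\quad\text{a.s.}$$

**Proof:** Choose $\eta$ and $\eta'$ with $1/2<\eta<\eta'<2\rho/p$. Then choose $q\in(2,p)$ so close to $p$ that
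$$(1-\eta)\Big(\frac4q-1\Big)<\frac2p-\frac12,\qquad \frac{2(1-\eta)}q<\frac1p,\qquad 1-\rho+q\Big(\frac{\eta'}2-\frac1p\Big)<0. \tag{4.10}$$
This is possible because all three strict inequalities hold at $q=p$.

By Lemma 4.4, eventually $0<a_i\le C$ for all $i$, and hence
$$\sum_ia_i^2z_i^2\le CU_n^2. \tag{4.11}$$
By (4.6), it follows that $\sum_ia_iz_ih_i=o(U_nM_n)$ a.s. In view of (4.1), it remains to prove the same bound for $\sum_ia_iz_i\epsilon_i$.

*Step 1: reduction to a deterministic family of weights.* Take $L=n^{(1-\eta)/q}$. By the first two inequalities in (4.10), the right side of (4.7) is $o(d_n)$. Put $\xi_j=((\epsilon_j-\Delta^*z_j)^2-L^2)^+$, so that
$$F_i=X_i(\Delta^*)+\sum_jV_{ij}\xi_j .$$

If $\xi_j\ne0$, then $|\epsilon_j|>L/2$ or $|\Delta^*z_j|>L/2$. By Lemma 4.2(1), the first alternative holds for $O(nL^{-q})=O(n^\eta)$ indices. By (4.6) and (A1), the second holds for $O(M_n^2/L^2)$ indices, and
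$$M_n^2/L^2\le n^{2\eta/p+o(1)}=o(n^\eta).$$
Also $\max_j\xi_j=o(M_n^2)=o(n)$ a.s., by (4.5) and (4.6).

Let $\mathcal G_n$ be the set of all vectors $G$ of the form
$$G_i=\mu_i(b)+\sum_jV_{ij}\xi_j',$$
where $b\in\Gamma_n$ and $\xi'\in\{0,1/n,2/n,\dots,n\}^n$ has at most $n^\eta\log n$ nonzero entries. This set is nonrandom, the entries of its members are at least $c_0$, and
$$\log|\mathcal G_n|=O(n^\eta\log^2n). \tag{4.12}$$

Take $b=\Delta^*$ and round each $\xi_j$ down to a multiple of $1/n$. Eventually this defines a random member $G^*$ of $\mathcal G_n$. By (4.7) and (4.8), $\max_i|\hat f_i/G_i^*-1|=o(d_n)$ a.s. Using (4.11) and $\|\epsilon\|=O(\sqrt n)$, we obtain
$$\Big|\sum_i(a_i-1/G_i^*)z_i\epsilon_i\Big|\le o(d_n)\sum_ia_i|z_i\epsilon_i|=o(U_nM_n)\quad\text{a.s.}$$

Let $\mathcal A_n=\{(\sigma_iz_i/G_i)_i:G\in\mathcal G_n\}$ and $R=n^{\rho/2}$. Every $\alpha\in\mathcal A_n$ satisfies $|\alpha_i|\le C|z_i|$. Eventually the member corresponding to $G^*$ has norm at most $CU_n$, and $R\le U_n$. It therefore suffices to show that
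$$\max_{\alpha\in\mathcal A_n}\frac{|\sum_i\alpha_ie_i|}{\|\alpha\|+R}=o(M_n)\quad\text{a.s.} \tag{4.13}$$

*Step 2: the clipped errors.* Indices with $z_i=0$ may be omitted. Put
$$H=n^{\eta'},\qquad T=RM_n/H,\qquad\zeta=R/\sqrt H,$$
and let $e_i'$ be $e_i$ clipped to $[-T/|z_i|,\,T/|z_i|]$. Then $|\alpha_ie_i'|\le CT$ and $\sum_i\operatorname{Var}(\alpha_ie_i')\le\|\alpha\|^2$.

Apply Lemma 4.1(1) with $\ell=n^\eta\log^3n$. By (4.12) and the Borel–Cantelli lemma, eventually every $\alpha\in\mathcal A_n$ satisfies
$$\Big|\sum_i\alpha_i(e_i'-Ee_i')\Big|\le C\big(\|\alpha\|\sqrt\ell+T\ell\big)\le o(M_n)\,(\|\alpha\|+R). \tag{4.14}$$
The last step uses $\ell=o(H)$ and $H=o(M_n^2)$.

*Step 3: the remainder.* Let $Y_i=|e_i-e_i'|$ and
$$Z_1=\sum_{|z_i|\le\zeta}|z_i|Y_i,\qquad Z_2=\sum_{|z_i|>\zeta}Y_i^2 .$$
Use $|\alpha_i|\le C|z_i|$ where $|z_i|\le\zeta$, and the Cauchy–Schwarz inequality elsewhere. For every $\alpha\in\mathcal A_n$ this gives
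$$\Big|\sum_i\alpha_i(e_i-e_i'+Ee_i')\Big|\le C(Z_1+EZ_1)+\|\alpha\|\big(Z_2^{1/2}+(EZ_2)^{1/2}\big). \tag{4.15}$$
The variables $Z_1$ and $Z_2$ do not depend on $\alpha$.

For $k=1,2$ we have $EY_i^k\le C(|z_i|/T)^{q-k}$. Since $2<q<4$ and $\sum_iz_i^2\le Cn$,
$$EZ_1\le CnT^{1-q}\zeta^{q-2},\qquad EZ_2\le CnT^{2-q}\zeta^{q-4}.$$
Substituting the values of $T$ and $\zeta$, we find
$$\frac{EZ_1}{RM_n}+\frac{EZ_2}{M_n^2}\le C\,\frac n{R^2}\Big(\frac{\sqrt H}{M_n}\Big)^q=O(n^{-\theta})$$
for some $\theta>0$, by the third inequality in (4.10).

The $i$th term of $Z_1/(RM_n)$ is at most $|e_i|/M_n$, and that of $Z_2/M_n^2$ is at most $e_i^2/M_n^2$. By (4.5) and Lemma 4.1(2), $Z_1=o(RM_n)$ and $Z_2=o(M_n^2)$ a.s. Now (4.13) follows from (4.14) and (4.15). ∎

**Proof of Theorem 3.2(i):** Take $M_n=(n/v_n)^{1/4}$, that is, $p=4/(1+\gamma)\in(2,8/3]$ and $\nu=\lambda/4$. Then (4.4) is (3.4), and
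$$v_nM_n^2=n/M_n^2=n^{(1-\gamma)/2+o(1)}.$$
Since $\gamma<1$, (4.5) shows that Lemma 4.1(2) applies to the $n$ vectors $(V_{ij}\epsilon_j^2/(v_nM_n^2))_j$. Together with (4.6), it gives
$$\max_i\hat f_i\le3\max_i\sum_jV_{ij}\epsilon_j^2+C\|h\|_\infty^2+Cv_nn\Delta^2=o(v_nM_n^2)\quad\text{a.s.}$$
The $\hat f_i$ are eventually positive by Lemma 4.4, and then $U_n^2\ge S_n^2/\max_i\hat f_i$. Hence $U_n/M_n\to\infty$ a.s.

In particular, $U_n^2\ge n^{2/p}$ eventually. Since $p^2\le64/9<8$, the number $\rho=2/p$ lies in $(p/4,1)$. Lemma 4.5 gives $\bar\beta_n-\beta=o(M_n/U_n)\to0$ a.s. ∎

For the next two proofs, let $L\ge1$ and write $\hat f_i-\sigma_i^2=P_{1i}+P_{2i}+P_{3i}+P_{4i}$, where
$$P_{1i}=\sum_jV_{ij}\sigma_j^2-\sigma_i^2,\qquad P_{2i}=\sum_jV_{ij}\sigma_j^2\big[e_j^2\wedge L-E(e_j^2\wedge L)\big],$$
$$P_{3i}=\sum_jV_{ij}\sigma_j^2\big[(e_j^2-L)^+-E(e_j^2-L)^+\big],\qquad P_{4i}=\sum_jV_{ij}(r_j^2-\epsilon_j^2).$$
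By (A2) and (A4), $\max_i|P_{1i}|\to0$. By Lemma 4.1(1) with $s^2=B=Cv_nL$, we have $\max_i|P_{2i}|\to0$ a.s. whenever $v_nL\log n\to0$.

**Proof of Theorem 3.3(i):** Take $M_n=v_n^{-1/2}$, that is, $p=2/\gamma$ and $\nu=\lambda/2$. Then (4.4) is (3.5), and Lemma 4.3 applies.

Let $L=n^{1/4}$. Since $p>2$, $E(e_1^2-L)^+=O(n^{-\theta})$ for some $\theta>0$. Also $v_n\max_je_j^2\to0$ a.s. by (4.5). Lemma 4.1(2) gives
$$\max_i\sum_j|V_{ij}|(e_j^2-L)^+\to0\quad\text{a.s.},$$
and hence $\max_i|P_{3i}|\to0$ a.s. The arguments for $P_{2i}$ and $P_{3i}$, with $|V_{ij}|$ in place of $V_{ij}$, also show that $\max_i\sum_j|V_{ij}|\epsilon_j^2=O(1)$ a.s. By (4.6),
$$\max_i\sum_j|V_{ij}|(r_j-\epsilon_j)^2\le C\|h\|_\infty^2+Cv_nn\Delta^2\to0\quad\text{a.s.}$$
The Cauchy–Schwarz inequality now gives $\max_i|P_{4i}|\to0$ a.s., which proves (3.1).

It follows that $\max_i|a_i-\sigma_i^{-2}|\to0$ a.s. and that $U_n^2\ge cn$ eventually. By (4.6) and Lemma 4.2(1),
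$$\sum_ia_iz_i(\epsilon_i+h_i)=\sum_iz_i\epsilon_i/\sigma_i^2+o(n)=o(n)\quad\text{a.s.}$$
This proves (3.2). ∎

**Proof of Theorem 3.4(i) and (ii):** (i) Take $p=2$, so that $d_n=1$. We use the strong law of Chen, Chen and Ng [4]: the averages of an identically distributed, integrable, extended negatively dependent sequence converge a.s. to its mean. This kind of dependence is preserved when one monotone function is applied to every term. Treating $e_j^+$ and $e_j^-$ separately, we get
$$\frac1n\sum_j(e_j^2-L)^+\to\tau(L):=E(e_1^2-L)^+\quad\text{a.s.},\qquad L=0,1,2,\dots \tag{4.16}$$
In particular, $\|\epsilon\|=O(\sqrt n)$ a.s. By (4.6), $\|r-\epsilon\|=o(\sqrt n)$ a.s.

For fixed $L$, (A6)(ii) now gives, almost surely,
$$\frac1n\sum_i|P_{4i}|\le\frac Cn\sum_j|r_j^2-\epsilon_j^2|\to0,\qquad\limsup_n\frac1n\sum_i|P_{3i}|\le C\tau(L).$$
Since $\tau(L)\to0$ as $L\to\infty$, we conclude that $n^{-1}\sum_i|\hat f_i-\sigma_i^2|\to0$ a.s.

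By Lemma 4.4, the numbers $b_i=a_i-\sigma_i^{-2}$ are eventually bounded by a constant, and $n^{-1}\sum_ib_i^2\to0$ a.s. We have
$$\sum_ib_i^2e_i^2\le L\sum_ib_i^2+C\sum_i(e_i^2-L)^+,$$
so (4.16) gives $\sum_ib_i^2e_i^2=o(n)$ a.s. Hence $\sum_ib_iz_i\epsilon_i=o(n)$ a.s. by the Cauchy–Schwarz inequality. By (4.1) and (4.6), $U_n^2(\bar\beta_n-\beta)=o(n)$ a.s.

On the other hand, the Cauchy–Schwarz inequality and (A6) give
$$U_n^2\ge\frac{(\sum_i|z_i|)^2}{\sum_i\hat f_i}\ge\frac{cn^2}{\|r\|^2}. \tag{4.17}$$
Thus $\liminf_nU_n^2/n>0$ a.s., and (i) follows.

(ii) Take $M_n=n^{1/p}$. By Lemmas 4.2(1) and 4.3, $\|r\|^2=O(n)$ a.s. By Lemma 4.4 and (4.17), the hypothesis of Lemma 4.5 holds for every $\rho\in(p/4,1)$. Hence $\bar\beta_n-\beta=o(M_n/U_n)=o(n^{1/p-1/2})$ a.s. ∎

**Proof of Corollary 3.1:** We have $\bar g_n(t_i)-g(t_i)=(\beta-\bar\beta_n)\sum_jW_{ij}x_j-h_i$. Apply (3.2) and (4.6). ∎

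**A construction for the converse statements.** From here on the errors are i.i.d. and $n$ is large. Let $I=[0,1]$, $f\equiv1$, $g\equiv0$ and $x_i=(-1)^ii$, and let $t_i$ be the fractional part of $i\sqrt2$. Put $N=\{j:n/2<j<n\}$.

For a quadratic irrational $\omega$, the first $m$ multiples of $\omega$ modulo one have discrepancy $O(m^{-1}\log m)$ (see [9, Chapter 2, Section 3]). Hence, uniformly over intervals $J\subset[0,1]$, the number of $j\in N$ of a given parity with $t_j\in J$ is $n|J|/4+O(\log n)$.

We first show that *any prescribed vector $z$ with $\|z\|_\infty\le n$ can be realized as $(\tilde x_i)$*. The $t_i$ are distinct, so the rows of $(W_{ij})$ may be chosen separately. Among the $j\in N$ with $|t_j-t_i|\le n^{-1/4}$, let $w^{\rm ev}$ and $w^{\rm od}$ be the uniform probability vectors on the even and on the odd indices. The corresponding averages of the $x_j$ lie in $[n/2,n]$ and $[-n,-n/2]$. There is therefore a number $\omega_i$ with $|\omega_i|\le3$ such that the row
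$$W_{i\cdot}=\omega_iw^{\rm ev}+(1-\omega_i)w^{\rm od}$$
satisfies $\sum_jW_{ij}x_j=x_i-z_i$. These rows sum to one, have bounded absolute sums, and have entries $O(n^{-3/4})$. Thus (A3), (A5) and (2.1) hold. The vector $h=-We$ depends only on $(e_j)_{j\in N}$.

In each example below, the $u_i$ are distinct and $u_i=t_i$ for even $i$. Let the $i$th row of the matrix $V^0$ be the uniform probability vector on $\{j\in N:|u_j-u_i|\le1/\log n\}$. The entries of $V^0$ are $O(n^{-1}\log n)$, so $V^0$ satisfies (A4) for every $v_n$ in (3.3). If $u_i=t_i$ for all $i$, it also satisfies (A6)(ii).

In each example, (A1) holds and $z_j=0$ for $j\in N$. Thus $r_j=e_j+h_j$ for $j\in N$. Lemma 4.3 with $p=2$ gives $\|h\|_\infty\to0$ and $\Delta\to0$ a.s. For a nonrandom row index $i_*=i_*(n)$, put
$$Q=\sum_jV^0_{i_*j}r_j^2,\qquad B_n=\{\|h\|_\infty\le1,\ \tfrac12\le Q\le2\},\qquad A_n=\{|e_n|>KM_n\}.$$
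The event $B_n$ depends only on $e_1,\dots,e_{n-1}$, and $P(B_n)\to1$ by the weak law of large numbers.

Suppose that (4.4) fails. Then $P(A_n\text{ i.o.})=1$ for every $K$, by the second Borel–Cantelli lemma. For $n_0\le n\le n_1$, the events $A_n'=A_n\setminus\bigcup_{n<j\le n_1}A_j$ are disjoint, and $A_n'$ is independent of $B_n$. Therefore
$$\sum_{n=n_0}^{n_1}P(A_n'\cap B_n)\ge\inf_{n\ge n_0}P(B_n)\;P\Big(\bigcup_{n=n_0}^{n_1}A_n\Big). \tag{4.18}$$
This is the classical Feller–Chung argument. Letting $n_1\to\infty$ and then $n_0\to\infty$, we obtain
$$P(A_n\cap B_n\text{ i.o.})=1. \tag{4.19}$$
The same holds if $B_n$ is intersected with another event that depends only on $e_1,\dots,e_{n-1}$ and has probability tending to one.

**Proof of Theorem 3.2(ii):** Let $M_n=(n/v_n)^{1/4}$, $u_i=t_i$ and $i_*=n$. Let $D$ be either $\{1\}$ or $\{1,\dots,\lfloor n/2\rfloor\}$. Set
$$z_i=\sqrt{n/|D|}\quad(i\in D),\qquad z_n=M_n,\qquad z_i=0\quad\text{otherwise}.$$
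Obtain $V$ from $V^0$ by setting $V_{in}=v_n$ for $i\in D$. Then (A1)–(A5) and (2.1) hold, and all $V_{ij}\ge0$. The first choice of $D$ satisfies (A6)(ii), and the second satisfies (A6)(i).

Fix $K\ge6$. Eventually, whenever $A_n\cap B_n$ occurs, we have $|r_n|=|e_n+h_n-\Delta M_n|\ge M_n$. Then $a_i\le1/(v_nM_n^2)=M_n^2/n$ for $i\in D$, while $a_n=1/Q\in[\frac12,2]$. Hence $U_n^2\le3M_n^2$. Since $\|e+h\|\le2\sqrt n$ eventually, (4.1) gives
$$U_n^2|\bar\beta_n-\beta|\ge\frac{K-1}2M_n^2-\frac{M_n^2}n\sqrt n\,\|e+h\|\ge\frac{K-5}2M_n^2 .$$
By (4.19), $\limsup_n|\bar\beta_n-\beta|\ge(K-5)/6$ a.s. Since $K$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 3.3(ii):** Let $M_n=v_n^{-1/2}$ and $K=3$. Take $u_i=t_i$ for even $i$ and $u_i=1/i$ for odd $i$. Put $m=\lfloor n/20\rfloor$, and choose distinct odd indices $i_k\in(n/4,n/2]$ for $-m\le k\le m$. Let $z$ equal one at these indices and zero elsewhere, and take $i_*=i_0$.

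Obtain $V$ from $V^0$ by replacing each row $i_k$ by row $i_0$ and then setting $V_{i_kn}=-kv_n/m$. Since every $u_{i_k}<4/n$, condition (A4) still holds. All the $\hat f_i$ and $h_i$ are measurable with respect to $\mathcal F_n=\sigma(e_j:j>n/2)$, and
$$\hat f_{i_k}=Q-kX/m,\qquad X=v_nr_n^2 .$$
On $A_n\cap B_n$ we have $X\ge4\ge2Q$, and so $\hat f_{i_{-m}}\ge4$. By (4.19), (3.1) fails. The same argument applies with the nonnegative entries $V_{i_kn}=|k|v_n/m$.

Return to the signed weights, and work on $A_n\cap B_n$. Let $s=mQ/X\in(0,m/2]$, and let $l$ be an integer nearest to $s$. Whenever $\bar\beta_n$ is defined,
$$\bar\beta_n-\beta=\frac{\sum_k(s-k)^{-1}(e_{i_k}+h_{i_k})}{\sum_k(s-k)^{-1}} .$$
In the denominator, pair the indices $l\pm j$ for $1\le j\le m-l$. These pairs contribute at most $\sum_{j\ge1}(j^2-\frac14)^{-1}=2$ in absolute value. Apart from $k=l$, there remain $2l\le m+1$ terms, each at most $2/m$ in absolute value. Thus $|\sum_{k\ne l}(s-k)^{-1}|\le6$, and the coefficient of $e_{i_l}$ in $\bar\beta_n-\beta$ has absolute value at least
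$$(1+6|s-l|)^{-1}\ge\tfrac14 .$$

Let $E_n$ be the event that $\bar\beta_n$ is undefined or $|\bar\beta_n-\beta|\ge d_0/4$. Condition on $\mathcal F_n$, which determines $l$ and all the coefficients, and then on the $e_{i_k}$ with $k\ne l$. By (4.2), $P(E_n\mid\mathcal F_n)\ge\pi_0$ on $A_n\cap B_n$. The events $A_n'\cap B_n$ are disjoint and $A_n'\cap B_n\in\mathcal F_n$, so
$$P\Big(\bigcup_{n=n_0}^{n_1}E_n\Big)\ge\pi_0\sum_{n=n_0}^{n_1}P(A_n'\cap B_n).$$
By (4.18), $P(E_n\text{ i.o.})\ge\pi_0$. Hence (3.2) fails. ∎

**Proof of Theorem 3.4(iii):** Let $M_n=n^{1/p}$, $u_i=t_i$, $V=V^0$ and $i_*=n$. Take $z_i=1$ for $i\le n/2$, $z_n=\sqrt n$, and $z_i=0$ otherwise. All the required design conditions hold, and the $a_i$ depend only on $(e_j)_{j\in N}$. By (4.1),
$$U_n^2(\bar\beta_n-\beta)=\sqrt n\,e_n/Q+Y,\qquad Y=\sum_{i\le n/2}a_ie_i+\sum_ia_iz_ih_i .$$

By Lemma 4.4 with $p=2$, $\max_ia_i\le4/c_0$ with probability tending to one. The first sum in $Y$ is $O_P(n^{1/2})$, by Chebyshev's inequality conditionally on the $a_i$. The second is $O_P(n^{5/8})$, because $E\|h\|^2=\sum_{i,j}W_{ij}^2=O(n^{1/4})$.

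Neither $Y$ nor $U_n$ involves $e_n$. We may therefore add the requirements $U_n^2\le Cn$ and $|Y|\le\sqrt n\,M_n$ to $B_n$. For $K>2$, on $A_n\cap B_n$ we then have
$$|\bar\beta_n-\beta|\ge\frac{K/2-1}{C}\,n^{1/p-1/2}.$$
Apply (4.19) and let $K\to\infty$. ∎
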